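\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\FC}{\mathit{FC}}
\newcommand{\Ps}{P^\star}

\begin{document}

\title{Von Neumann--Morgenstern stable sets in roommate markets: a reduced profile and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-sided one-to-one market with strict preferences, the von Neumann--Morgenstern (vNM) stable set is unique and is the core of a reduced preference profile. We extend this characterization to roommate markets with strict preferences, using a reduced profile $\Ps$ that can be computed in linear time.

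If outcomes are fractional matchings, and a pair blocks when its linear stability inequality fails, then the fractional core of $\Ps$ is the unique vNM stable set of every market, even one with an empty core. If outcomes are ordinary matchings, the core of $\Ps$ is the unique vNM stable set provided that every pair of $\Ps$ is a stable pair of $\Ps$. This condition can be tested in polynomial time. It holds in all markets without odd rings, and so in all two-sided markets.

Without such a condition the result for ordinary matchings fails. A market with a nonempty core and lists of length at most three can have any finite number of vNM stable sets, and deciding whether it has at least one is $\Sigma_2^p$-complete.
\end{abstract}

\section{Introduction}

This paper asks to what extent the characterization of the von Neumann--Morgenstern (vNM) stable set as the core of a reduced profile depends on the market having two sides. We work with roommate markets, in which any two agents may be partners and preferences are strict.

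A vNM stable set \citep{vnm} is a set of outcomes that do not dominate one another and that together dominate all remaining outcomes. In two-sided one-to-one markets there is exactly one such set, and it is the core of a profile obtained by deleting pairs \citep{wako,fz}. A representation of this kind is also the subject of the main theorem of \citet{lmno}. For roommate markets the known results point the other way: a vNM stable set may fail to exist, and finding one is co-NP-hard \citep{fsw}.

Our main result, Theorem~\ref{thm:main}, attaches a reduced profile $\Ps$ to every roommate market $P$ and has two parts. The first part concerns fractional matchings, in which agents may divide their time among partners. Blocking is defined by the usual linear stability inequalities. With no assumption on the market beyond strict preferences, the fractional core of $\Ps$ is the unique vNM stable set. The same holds if only half-time partnerships are added to the ordinary ones.

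The second part concerns ordinary matchings and the classical dominance relation. Call $P$ \emph{regular} if every pair of $\Ps$ occurs in some core matching of $\Ps$. In a regular market, the core of $\Ps$ is the unique vNM stable set. Regularity can be tested in polynomial time. All markets without odd rings are regular, so the two-sided theorem is a special case. Some markets with odd rings are regular too.

The main difficulty is uniqueness for ordinary matchings. The two-sided arguments move through the lattice of core matchings toward the optimum of one side, and a roommate market need not have such an optimum. We find the required move in a doubled, two-sided market. We then use regularity to build a core matching of the original type at which the move can be carried out.

We also determine limits of the characterization for ordinary matchings. A market and all its subprofiles have vNM stable sets if and only if there is no odd ring (Proposition~\ref{prop:domain}). Regularity cannot be replaced by a weaker condition on $\Ps$ that is insensitive to adding an isolated couple (Proposition~\ref{prop:sharp}). Finally, even with a nonempty core and lists of length at most three, a market can have any finite number of vNM stable sets, and existence is $\Sigma_2^p$-complete (Theorem~\ref{thm:hard}).

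\subsection*{Related literature}

\citet{ehlers} establishes the basic structure of vNM stable sets in two-sided markets. \citet{wako} proves existence and uniqueness, represents the set as the core of a reduced profile, and gives a polynomial algorithm. \citet{em} study legal sets, a many-to-one counterpart, and \citet{fz} compute the reduced profile in linear time. Our reduction follows the idea, used in this literature, of repeatedly discarding outcomes dominated by those already known to be in the solution. We use the theorem of \citet{fz} only for the running time. \citet{km} study vNM stable sets in a different model, with transfers.

\citet{lmno} propose a reduction that combines the procedure of \citet{il} with the mechanism of \citet{kesten}. Our $\Ps$ is a different profile even in two-sided markets. Appendix~\ref{app:example} gives a market with nine agents in which their reduction retains one pair too many, so that its core is not externally stable. The existence and uniqueness assertions of their theorem are not affected.

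The closest work on roommate markets is \citet{fsw}. They show that every vNM stable set is the core of some subprofile and that such a set need not exist. They also show that recognizing or finding one is co-NP-hard. Theorem~\ref{thm:main} provides positive results for their model, and Theorem~\ref{thm:hard} gives the exact complexity of existence.

Our tools come from the classical theory. The linear stability inequalities and the complementary slackness argument of Lemma~\ref{lem:decomp} come from \citet{rrv} and \citet{ar}. Rotations are due to \citet{irving} and \citet{il}, stable partitions to \citet{tan}, and the condition of no odd rings to \citet{chung}. Doubling a roommate market is a standard device \citep[see][]{dm}. One step in the proof of Proposition~\ref{prop:key} is a median operation in the spirit of \citet{ts}. The hardness proof adapts the encoding of satisfiability by paths with forbidden pairs of \citet{gmo}.

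Section~\ref{sec:model} sets out the model. Section~\ref{sec:construct} constructs $\Ps$ and proves the characterization. Section~\ref{sec:limits} treats its limits, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{Model and preliminaries}\label{sec:model}

There is a finite set of agents. Each agent $a$ has a strict ranking $>_a$ of the other agents it finds acceptable, all of whom it prefers to being unmatched ($\emptyset$). Acceptability is mutual. We write $P$ both for the \textbf{market} and for its set of acceptable pairs $ab$. A \textbf{subprofile} is a subset $Q\subseteq P$ with the inherited rankings, and the \textbf{$Q$-list} of $a$ is its ranking of the agents $b$ with $ab\in Q$. An agent is \textbf{active} in $Q$ if this list is nonempty. A market is \textbf{two-sided} if the agents can be split into two groups so that every acceptable pair meets both.

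A \textbf{matching} $\mu$ is a set of disjoint acceptable pairs, so only individually rational matchings are considered. The partner of $a$ is $\mu(a)$. A pair $ab$ \textbf{blocks} $\mu$ if $b>_a\mu(a)$ and $a>_b\mu(b)$. The \textbf{core} $C(Q)$ consists of the matchings contained in $Q$ that no pair of $Q$ blocks. Let $K(Q)$ be the union of these matchings. If $ab\in K(Q)$, then $ab$ is a \textbf{stable pair} of $Q$ and $b$ is a \textbf{stable partner} of $a$.

A \textbf{fractional matching} is a vector $x\in\mathbb R_{\ge0}^P$ with $d_a(x):=\sum_b x_{ab}\le1$ for every $a$. It is \textbf{half-integral} if its entries lie in $\{0,\frac12,1\}$. Matchings are identified with their incidence vectors. Write $x(>_ab)=\sum_{c>_ab}x_{ac}$, and define $x(<_ab)$ likewise. The \textbf{slack} of $ab$ at $x$ is
\[
s_{ab}(x)=x_{ab}+x(>_ab)+x(>_ba)-1 ,
\]
and $ab$ \textbf{blocks} $x$ if $s_{ab}(x)<0$. In terms of time shares, the time that $a$ spends worse off than with $b$ and the time that $b$ spends worse off than with $a$ then add up to more than the time they spend apart. For a matching, this is the previous notion of blocking. The \textbf{fractional core} $\FC(Q)$ consists of the fractional matchings with support in $Q$ that no pair of $Q$ blocks. Slack is affine, so a pair that blocks none of several fractional matchings does not block their average.

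\begin{definition}
A fractional matching $y$ \textbf{dominates} $x\ne y$ if some pair in $\supp y$ blocks $x$. An \textbf{outcome space} is a set $X$ of fractional matchings that contains all matchings. A set $V\subseteq X$ is a \textbf{vNM stable set of $X$} if no member of $V$ dominates another (internal stability) and every member of $X\setminus V$ is dominated by a member of $V$ (external stability).
\end{definition}

Between matchings this is classical coalitional dominance: $\mu$ dominates $\nu$ exactly when some nonempty coalition is closed under $\mu$ and all its members prefer $\mu$ to $\nu$. When no outcome space is named, $X$ is the set of matchings, and $\mathrm{vNM}(P)$ denotes the collection of its vNM stable sets.

\begin{remark}\label{rem:core}
Let $V$ be a vNM stable set of $X$ whose members all have support in $Q$. No member of $V$ dominates a member of $X\cap\FC(Q)$, so $X\cap \FC(Q)\subseteq V$. Moreover, if $y\in X\cap\FC(Q)$, then no pair $e\in\supp y$ blocks any $x\in V$. Otherwise $x\neq y$, because $e$ does not block $y$, and so $y$ would dominate $x$.
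\end{remark}

An \textbf{odd ring} is a cyclic sequence of an odd number $m\ge3$ of distinct agents in which consecutive agents are acceptable to each other and each agent prefers its predecessor to its successor.

\begin{example}\label{ex:triangle}
Let $P$ be an odd ring of three agents. The three nonempty matchings dominate each other cyclically, and $\mathrm{vNM}(P)=\emptyset$. The stability inequalities reduce to $d_a(x)\ge1$ for each $a$. So $\FC(P)$ is the single point $(\frac12,\frac12,\frac12)$, which dominates every other fractional matching.
\end{example}

We use the following classical results.
\begin{enumerate}[(F1)]
\item A two-sided market has a nonempty core. For each side, some core matching gives every matched agent of that side its worst stable partner \citep{gs,knuth}.
\item Given two core matchings of a two-sided market, assigning each agent of one side the worse of its two partners yields a core matching \citep[Conway; see][]{knuth}.
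\item A \emph{stable partition} of $Q$ is a permutation $\Pi$ of the agents with two properties. First, if $\Pi(a)\ne a$, then $a\Pi(a)\in Q$ and $\Pi(a)\ge_a\Pi^{-1}(a)$. Second, no $ab\in Q$ has both $b>_a\Pi^{-1}(a)$ and $a>_b\Pi^{-1}(b)$, where fixed points count as unmatched. A stable partition always exists. For any stable partition $\Pi$, we have $C(Q)\neq\emptyset$ if and only if $\Pi$ has no cycle of odd length at least three \citep{tan}.
\end{enumerate}

\section{Constructing the von Neumann--Morgenstern stable set}\label{sec:construct}

We begin with a fractional form of the Decomposition Lemma. For ordinary matchings it is Lemma~1 of the arXiv version of \citet{fsw}. In the two-sided case it corresponds to Lemma~1 of \citet{lmno}.

\begin{lemma}[Decomposition Lemma]\label{lem:decomp}
Let $x$ and $y$ be fractional matchings such that no pair in the support of either one blocks the other. Then $d_a(x)=d_a(y)\in\{0,1\}$ for every agent $a$. Moreover, $s_e(x)=0$ for all $e\in\supp y$, and $s_e(y)=0$ for all $e\in\supp x$.
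\end{lemma}

\subsection{Tight subprofiles and their structural properties}

The reduction will stop when the pairs already known to be stable cannot rule out any further pair. The next definition describes this situation.

\begin{definition}
A subprofile $Q$ is \textbf{tight} if $C(Q)\ne\emptyset$ and some fractional matching $x$ with $\supp x=Q$ is blocked by no pair of $K(Q)$.
\end{definition}

\begin{lemma}\label{lem:tight}
Let $Q$ be tight, with $x$ as in the definition, and let $\mu\in C(Q)$.
\begin{enumerate}[(T1)]
\item The matching $\mu$ matches every active agent.
\item If $ab\in Q\setminus\mu$, then exactly one of $b>_a\mu(a)$ and $a>_b\mu(b)$ holds.
\item If $ab\in K(Q)$, then $x(<_ab)=x(>_ba)$.
\end{enumerate}
\end{lemma}

The following lemma is a special case of rotation elimination, and it does not require tightness. Indices along cycles are read modulo $k$.

\begin{lemma}\label{lem:rot}
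Let $\mu\in C(Q)$, and let $a_1,\dots,a_k,b_1,\dots,b_k$ be distinct agents with $\mu(a_i)=b_i$. Suppose that, for each $i$, agent $b_{i+1}$ immediately follows $b_i$ in the $Q$-list of $a_i$ and prefers $a_i$ to $a_{i+1}$. Then replacing the pairs $a_ib_i$ by the pairs $a_ib_{i+1}$ gives a matching in $C(Q)$.
\end{lemma}

In a tight subprofile, moves of this kind connect any two core matchings.

\begin{lemma}\label{lem:path}
Let $Q$ be tight and $\mu,\nu\in C(Q)$. There is a sequence in $C(Q)$ from $\mu$ to $\nu$ such that, at each step, every agent who prefers $\mu$ to $\nu$ either keeps its partner or moves down exactly one position in its $Q$-list.
\end{lemma}

This allows us to locate the pairs of a tight subprofile that are not stable.

\begin{lemma}\label{lem:boundary}
Let $Q$ be tight, and let $\tau(a)$ be the worst stable partner of the active agent $a$.
\begin{enumerate}[(a)]
\item The stable partners of each agent are consecutive in its $Q$-list.
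\item The map $\tau$ permutes the active agents, and $a$ is the best stable partner of $\tau(a)$.
\item If $ab\in Q\setminus K(Q)$, then one of the two agents ranks this pair below all its stable pairs, and the other ranks it above all its stable pairs.
\item If $K(Q)\ne Q$, there are distinct agents $a_1,\dots,a_k$ such that, with $b_i=\tau(a_i)$, agent $b_{i+1}$ immediately follows $b_i$ in the $Q$-list of $a_i$ and prefers $a_i$ to $a_{i+1}$.
\end{enumerate}
\end{lemma}

We call the agents in (d) a \textbf{boundary cycle}. If Lemma~\ref{lem:rot} could be applied to a boundary cycle, it would match $a_1$ below its worst stable partner, which is absurd. There are two possible obstacles. Some $a_i$ may equal some $b_j$, or no core matching may contain all the pairs $a_ib_i$. Neither obstacle arises in a two-sided market.

\subsection{The doubled market}

The \textbf{double} $\widehat Q$ of $Q$ is the two-sided market with two copies $a^+,a^-$ of each agent. It has the pairs $a^+b^-$ and $b^+a^-$ for each $ab\in Q$, with the inherited rankings. A matching $\sigma$ of $\widehat P$ projects to the half-integral matching $\pi(\sigma)$ given by $\pi(\sigma)_{ab}=\frac12(\sigma_{a^+b^-}+\sigma_{b^+a^-})$. From the definition of slack,
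\begin{equation}\label{eq:proj}
s_{ab}(\pi(\sigma))=\tfrac12\bigl(s_{a^+b^-}(\sigma)+s_{b^+a^-}(\sigma)\bigr).
\end{equation}
In particular, $\pi$ maps $C(\widehat Q)$ into $\FC(Q)$.

Let $R(Q)$ be the set of pairs $ab$ such that $a^+b^-\in K(\widehat Q)$. Exchanging the signs is a symmetry of $\widehat Q$, so this does not depend on the order of $a$ and $b$. Every pair of $R(Q)$ lies in the support of a half-integral member of $\FC(Q)$.

\begin{lemma}\label{lem:double}
If some fractional matching with support $Q$ is blocked by no pair of $R(Q)$, then $\widehat Q$ is tight and $R(Q)=Q$.
\end{lemma}

\subsection{The subprofile $\Ps$}

\begin{definition}
Let $P^0=P$. Given $P^t$, let $P^{t+1}$ be the union of the supports of all fractional matchings that have support in $P^t$ and are blocked by no pair of $R(P^t)$. The sequence is nested, so it is eventually constant. Its final value is the \textbf{reduced profile} $\Ps$.
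\end{definition}

\begin{proposition}\label{prop:star}
For every market $P$:
\begin{enumerate}[(a)]
\item $\widehat{\Ps}$ is tight and $R(\Ps)=\Ps$. Hence every pair of $\Ps$ lies in the support of a half-integral member of $\FC(\Ps)$.
\item Every fractional matching of $P$ that is blocked by no pair of $\Ps$ belongs to $\FC(\Ps)$.
\item $\Ps$ can be computed in time linear in the size of $P$.
\end{enumerate}
\end{proposition}

By (a) and averaging, some member of $\FC(\Ps)$ has support $\Ps$. Thus $\Ps$ is tight whenever its core is nonempty.

\begin{definition}
The market $P$ is \textbf{regular} if $K(\Ps)=\Ps$.
\end{definition}

If $P$ is regular, then $C(\Ps)\ne\emptyset$; when $\Ps$ has no pairs, its core consists of the empty matching. The stable pairs of a roommate market can be found in polynomial time \citep{gusfield}, so regularity can be tested in polynomial time.

\begin{proposition}\label{prop:rings}
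If $\Ps$ has no odd ring, then $P$ is regular. In particular, every market without odd rings, and hence every two-sided market, is regular.
\end{proposition}

The next proposition is the main step toward uniqueness for ordinary matchings. It assumes nothing about the pairs outside $\Ps$, which may create any number of odd rings.

\begin{proposition}\label{prop:key}
Let $P$ be regular and $\Ps\subseteq Q\subseteq P$. Then $\emptyset\ne C(Q)\subseteq C(\Ps)$. If $Q$ is tight, then $Q=\Ps$.
\end{proposition}

\subsection{Characterization of the von Neumann--Morgenstern stable set}

\begin{theorem}\label{thm:main}
Let $P$ be a roommate market with strict preferences, and let $X$ be an outcome space. Suppose that
\begin{enumerate}[(i)]
\item $X$ contains all half-integral matchings, or
\item $P$ is regular.
\end{enumerate}
Then $X\cap\FC(\Ps)$ is the unique vNM stable set of $X$. In particular, every regular market satisfies
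\[
\mathrm{vNM}(P)=\{\,C(\Ps)\,\}.
\]
\end{theorem}

\begin{proof}
Let $V^\star=X\cap\FC(\Ps)$. Its members have support in $\Ps$ and are blocked by no pair of $\Ps$, so $V^\star$ is internally stable. Every pair of $\Ps$ lies in the support of a member of $V^\star$. Under (i) this is Proposition~\ref{prop:star}(a), and under (ii) it is the definition of regularity. By Proposition~\ref{prop:star}(b), every member of $X\setminus V^\star$ is blocked by a pair of $\Ps$, and so it is dominated by a member of $V^\star$. Thus $V^\star$ is a vNM stable set.

Now let $V$ be any vNM stable set of $X$. It suffices to show that all members of $V$ have support in $\Ps$. Indeed, Remark~\ref{rem:core} then gives $V^\star\subseteq V$. Equality follows because $V^\star$ is externally stable and $V$ is internally stable.

\medskip\noindent\textbf{Case 1: $X$ contains all half-integral matchings.}
We show by induction that all members of $V$ have support in $P^t$. This is clear for $t=0$. Suppose it holds for $t$. Every pair of $R(P^t)$ lies in the support of a member of $X\cap\FC(P^t)$, so by Remark~\ref{rem:core} it blocks no member of $V$. By the definition of $P^{t+1}$, all members of $V$ have support in $P^{t+1}$.

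\medskip\noindent\textbf{Case 2: $P$ is regular.}
Let $Q$ be the union of $\Ps$ and the supports of all members of $V$. By Proposition~\ref{prop:key}, $\emptyset\neq C(Q)\subseteq C(\Ps)$. Hence $K(Q)\subseteq\Ps$, and no pair of $K(Q)$ blocks a member of $C(\Ps)$. Since $C(Q)\subseteq X\cap\FC(Q)$, Remark~\ref{rem:core} shows that no pair of $K(Q)$ blocks a member of $V$ either.

By regularity, finitely many members of $V\cup C(\Ps)$ have supports whose union is $Q$. Their average has support $Q$ and is blocked by no pair of $K(Q)$. Thus $Q$ is tight, and Proposition~\ref{prop:key} gives $Q=\Ps$.
\end{proof}

The theorem also gives a way to recognize $\Ps$ without running the reduction.

\begin{corollary}\label{cor:recognize}
Suppose that every pair of a subprofile $Q$ lies in the support of a member of $\FC(Q)$, and that every fractional matching blocked by no pair of $Q$ has support in $Q$. Then $Q=\Ps$.
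\end{corollary}

\begin{proof}
The hypotheses make $\FC(Q)$ a vNM stable set of the space of all fractional matchings. So $\FC(Q)=\FC(\Ps)$. The supports of the members of these sets have unions $Q$ and $\Ps$, respectively.
\end{proof}

The following regular market has odd rings even in its reduced profile.

\begin{example}\label{ex:prism}
Let $Q$ have agents $a_i,b_i$, with $i$ read modulo $3$, and lists
\[
a_i:\ a_{i-1},\,b_i,\,a_{i+1}\qquad\qquad b_i:\ b_{i+1},\,a_i,\,b_{i-1}.
\]
Its core consists of $\mu_0=\{a_1b_1,a_2b_2,a_3b_3\}$ and $\mu_i=\{a_ia_{i+1},b_ib_{i+1},a_{i+2}b_{i+2}\}$ for $i=1,2,3$. So $K(Q)=Q$.

Obtain $P$ by adding an agent $z$ who is acceptable only to $a_1$ and is ranked between $b_1$ and $a_2$. The pair $za_1$ blocks $\mu_1$, and $C(P)=\{\mu_0,\mu_2,\mu_3\}$. Lemma~\ref{lem:decomp}, applied with $\mu_0$, shows that a fractional matching blocked by no pair of $Q$ leaves $z$ unmatched. By Corollary~\ref{cor:recognize}, $\Ps=Q$. Hence $P$ is regular, and its unique vNM stable set is $\{\mu_0,\mu_1,\mu_2,\mu_3\}$.
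\end{example}

\section{Limits of the characterization}\label{sec:limits}

In this section the outcomes are ordinary matchings. We first identify the largest domain, closed under deleting pairs, on which vNM stable sets always exist.

\begin{proposition}\label{prop:domain}
For a market $P$, the following are equivalent:
\begin{enumerate}[(a)]
\item $P$ has no odd ring;
\item every subprofile of $P$ has exactly one vNM stable set;
\item every subprofile of $P$ has at least one vNM stable set.
\end{enumerate}
\end{proposition}

Next we show that regularity is the right condition to place on the reduced profile. Up to adding an isolated couple, every reduced profile that violates it belongs to a market in which the characterization fails.

\begin{proposition}\label{prop:sharp}
Suppose that $P$ is not regular. If $C(\Ps)=\emptyset$, then $C(\Ps)\notin\mathrm{vNM}(P)$. Otherwise, there is a market $P'$ with two additional agents $p,q$ such that $(P')^\star=\Ps\cup\{pq\}$ and $C((P')^\star)\notin\mathrm{vNM}(P')$.
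\end{proposition}

One might hope that a different reduction would cover all markets with a nonempty core. The next theorem rules this out. A \textbf{kernel} of a loopless digraph is a set $S$ of vertices such that a vertex lies in $S$ if and only if it receives no arc from $S$.

\begin{theorem}\label{thm:hard}
Consider roommate markets with strict preferences, a nonempty core, and lists of length at most three.
\begin{enumerate}[(a)]
\item For every finite loopless digraph $\Gamma$, there is such a market whose vNM stable sets are in bijection with the kernels of $\Gamma$. In particular, for every integer $r\ge0$, there is such a market with exactly $r$ vNM stable sets.
\item Deciding whether such a market has a vNM stable set is $\Sigma_2^p$-complete.
\end{enumerate}
\end{theorem}

The proof uses an intermediate model. A \textbf{network} is a finite digraph, possibly with loops and parallel arcs, whose in-degrees and out-degrees are at most two. At each vertex with two outgoing arcs, one arc is called \emph{upper} and the other \emph{lower}. Some two-element sets of arcs are declared to be \emph{conflicts}.

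A \textbf{packing} is the arc set of a family of vertex-disjoint directed cycles that contains no conflict. A packing $Z$ \textbf{beats} $Z'$ if, at some vertex, $Z$ uses the upper arc and $Z'$ uses the lower arc. A \emph{kernel of the network} is a kernel of this relation on the nonempty packings.

\begin{lemma}\label{lem:network}
From a network one can construct, in polynomial time, a market with a nonempty core and lists of length at most three whose vNM stable sets are in bijection with the kernels of the network.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We build networks from disjoint pieces, each with its own color. To \emph{cross} an arc $\alpha$ \emph{over} an arc $\beta$ of another color, subdivide both arcs and identify the two new vertices. The continuation of $\alpha$ is the upper arc at this vertex. Segments keep their color, and an arc that is already subdivided is crossed on any one of its segments.

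After all crossings, every two arcs of different colors are declared a conflict. Each nonempty packing then has a single color. Between packings of different colors, $Z$ beats $Z'$ exactly when an arc used by $Z$ was crossed over an arc used by $Z'$.

\medskip\noindent\textbf{Part (a).}
Take one loop for each vertex of $\Gamma$, and cross the loop of $u$ over the loop of $v$ for each arc $(u,v)$. The nonempty packings are the subdivided loops, and the beating relation is $\Gamma$. Now apply Lemma~\ref{lem:network}. A directed triangle has no kernel, and the complete symmetric digraph on $r\ge1$ vertices has exactly $r$.

\medskip\noindent\textbf{Part (b): membership.}
A set of matchings $V$ is a vNM stable set exactly when it consists of the matchings blocked by no pair of $\bigcup V$. So one exists if and only if there is a set $L\subseteq P$ with two properties. Each pair of $L$ lies in some matching blocked by no pair of $L$, and every matching blocked by no pair of $L$ is contained in $L$. Guessing $L$ and one matching for each of its pairs leaves a single universal quantifier. Hence the problem is in $\Sigma_2^p$.

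\medskip\noindent\textbf{Part (b): hardness.}
Let $\varphi(y,z)$ be a conjunction of $m$ clauses, each with three literals. It is $\Sigma_2^p$-complete to decide whether some assignment to $y$ makes $\varphi(y,\cdot)$ unsatisfiable \citep{stock,wrathall}.

Take a loop for each literal $\ell$ of the $y$-variables, four further loops $g,c_1,c_2,c_3$, and one \emph{test piece}. The test piece has vertices $r_1,\dots,r_{m+1}$ and $r_j',r_j''$ for $j\le m$. For each clause $j$, it has the arcs $r_j\to r_j'$ and $r_j''\to r_{j+1}$, one arc $r_j\to r_{j+1}$, and two parallel arcs $r_j'\to r_j''$. The last three arcs are labeled with the three literals of the clause. There is also a closing arc $r_{m+1}\to r_1$. Upper arcs within the piece are chosen arbitrarily. Make the following crossings:
\begin{itemize}
\item each loop $\ell$ over the loop $\neg\ell$ and over every arc labeled $\neg\ell$;
\item the closing arc over $g$;
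\item $g$ over $c_1$, $c_1$ over $c_2$, $c_2$ over $c_3$, and $c_3$ over $c_1$.
\end{itemize}
In addition to the color conflicts, declare a conflict between the first segments of any two arcs labeled with complementary $z$-literals.

Every cycle of the test piece uses the closing arc. So a nonempty packing of that color is a single cycle, which we call a \emph{test}. Tests correspond to the selections of one literal from each clause that contain no two complementary $z$-literals. Every test beats $g$, and the loop $\ell$ beats exactly those tests that select $\neg\ell$.

Suppose that $S$ is a kernel. The loops $\ell$ and $\neg\ell$ are beaten only by each other, so $S$ contains exactly one of them. Declaring the literals in $S$ true defines an assignment to $y$. We have $g\in S$, since otherwise $S\cap\{c_1,c_2,c_3\}$ would be a kernel of a directed triangle. Hence $S$ contains no test. Every test is therefore beaten by a literal in $S$, which means that it selects a false $y$-literal. If some $z$ satisfied $\varphi(y,\cdot)$, selecting a true literal from each clause would give a test with no false literal. So $\varphi(y,\cdot)$ is unsatisfiable.

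Conversely, suppose that $\varphi(y,\cdot)$ is unsatisfiable. Then every test selects a false $y$-literal, since otherwise its $z$-literals would extend to a satisfying assignment. The true $y$-literals, together with $g$ and $c_2$, form a kernel. Lemma~\ref{lem:network} completes the reduction.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

With strict preferences, the representation of the vNM stable set by a reduced profile does not require two sides. It holds in every roommate market once half-integral outcomes are admitted, and for ordinary matchings it holds in every regular market. For ordinary matchings in general markets, Theorem~\ref{thm:hard} excludes any criterion for existence that can be certified in polynomial time, unless the polynomial hierarchy collapses.

Some questions remain. In a roommate market a fractional matching need not be a lottery over matchings, as Example~\ref{ex:triangle} shows. Theorem~\ref{thm:main} covers the space of lotteries when the market is regular, but it leaves that space open for other markets. It would also be interesting to describe the graphs of acceptable pairs on which every profile with a nonempty core has a unique vNM stable set.

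\appendix
\section{Appendix: Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Expand $\sum_e y_es_e(x)+\sum_e x_es_e(y)$. The product $x_ey_e$ appears twice. For $e\ne f$, the product $x_ey_f$ appears once if $e$ and $f$ share an agent, because that agent ranks one above the other. Otherwise it does not appear. The bilinear terms therefore add up to $\sum_a d_a(x)d_a(y)$. The linear terms add up to $-\frac12\sum_a(d_a(x)+d_a(y))$. Hence
\[
\sum_e y_es_e(x)+\sum_e x_es_e(y)
=-\frac12\sum_a\Bigl[d_a(x)\bigl(1-d_a(y)\bigr)+d_a(y)\bigl(1-d_a(x)\bigr)\Bigr].
\]
Every term on the left is nonnegative by hypothesis, and every product in the brackets is nonnegative. So all of them vanish, which gives the conclusions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Apply Lemma~\ref{lem:decomp} to $x$ and $\mu$. Every active agent has $d_a(x)>0$, so $d_a(x)=d_a(\mu)=1$. This gives (T1). The equality $s_{ab}(\mu)=0$ for $ab\in Q\setminus\mu$ is (T2). For (T3), choose $\mu$ containing $ab$. Then $s_{ab}(x)=0$ and $d_a(x)=1$, so $x(>_ba)=1-x_{ab}-x(>_ab)=x(<_ab)$.
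\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Let $\mu'$ be the new matching, and suppose that $ab\in Q$ blocks it. Since $ab$ does not block $\mu$, we may assume that $\mu(a)\ge_ab>_a\mu'(a)$. Only the agents $a_i$ are worse off under $\mu'$, each by one position. So $a=a_i$ and $b=b_i$ for some $i$. But $b_i$ prefers $\mu'(b_i)=a_{i-1}$ to $a_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Assume that $\mu\ne\nu$, and let $D$ be the set of agents who prefer $\mu$ to $\nu$. By (T2), $D\ne\emptyset$. For $a\in D$, let $b$ be the agent following $\mu(a)$ in the $Q$-list of $a$. This agent exists by (T1), and $b\ge_a\nu(a)$.

Since $ab$ does not block $\nu$, we have $\nu(b)\ge_ba$. By (T2) for $\mu$, we have $a>_b\mu(b)$. So $b$ prefers $\nu$ to $\mu$. Applying (T2) to $\nu$ and the pair $b\mu(b)$ gives $\mu(b)\in D$.

The map $a\mapsto\mu(b)$ thus sends $D$ into itself, and it has a cycle $a_1,\dots,a_k$. The agents $b_i=\mu(a_i)$ prefer $\nu$ to $\mu$, so they lie outside $D$, and Lemma~\ref{lem:rot} applies. In the resulting core matching, each $a_i$ has moved down one position and each $b_i$ has moved up. No agent has moved past its $\nu$-partner.

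Repeat the argument with the new matching in place of $\mu$. The total distance to $\nu$ in the lists falls at each step, so the process reaches $\nu$. An agent of $D$ is never matched below its $\nu$-partner, so it can move only in the role of an $a_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Part (a) follows from Lemma~\ref{lem:path}.

For (b), suppose that some $\nu\in C(Q)$ gives $\tau(a)$ a partner better than $a$. By (T2), $\tau(a)>_a\nu(a)$, which contradicts the definition of $\tau$. So $a$ is the best stable partner of $\tau(a)$, and $\tau$ is injective.

For (c), part (a) shows that each of the two agents ranks $ab$ either above or below all its stable pairs. By (T2), exactly one ranks it above.

For (d), let $B$ be the set of active agents $a$ whose $Q$-list continues after $\tau(a)$. By (c), $B\ne\emptyset$. For $a\in B$, let $b$ be the agent following $\tau(a)$, and let $a'=\tau^{-1}(b)$. By (c), $a>_ba'$. By (T3) for the stable pair $a'b$, we have $x(<_{a'}b)=x(>_ba')>0$. Hence $a'\in B$. Any cycle of the map $a\mapsto a'$ has the required properties.
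\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Let $x$ be the given fractional matching, and put $\widehat x_{a^+b^-}=x_{ab}$. Then $\widehat x$ is a fractional matching with support $\widehat Q$, and $s_{a^+b^-}(\widehat x)=s_{ab}(x)$. So no stable pair of $\widehat Q$ blocks $\widehat x$. By (F1), $\widehat Q$ is tight.

Suppose that $K(\widehat Q)\ne\widehat Q$, and take a boundary cycle of $\widehat Q$. The agents $a_i$ and $a_{i+1}$ are both acceptable to $b_{i+1}$. So all the $a_i$ lie on one side, and all the $b_i$ lie on the other. By (F1), some core matching contains all the pairs $a_ib_i$. Lemma~\ref{lem:rot} then matches $a_1$ below its worst stable partner, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
(a) Since the reduction is constant at $\Ps$, each pair of $\Ps$ lies in the support of a fractional matching that has support in $\Ps$ and is blocked by no pair of $R(\Ps)$. Apply Lemma~\ref{lem:double} to an average of these.

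(b) If $\sigma\in C(\widehat{P^t})$, then $\pi(\sigma)\in\FC(P^t)$, so $\pi(\sigma)$ has support in $P^{t+1}$. Thus $\sigma$ is contained in $\widehat{P^{t+1}}$ and belongs to its core. It follows that $R(P^t)\subseteq R(P^{t+1})$, and hence $R(P^t)\subseteq\Ps$ for all $t$. Now let $x$ be blocked by no pair of $\Ps$. Then no pair of any $R(P^t)$ blocks $x$. By induction, $\supp x\subseteq P^t$ for all $t$, so $x\in\FC(\Ps)$.

(c) Let $\sigma$ be a matching of $\widehat P$ that is blocked by no pair of $\widehat{\Ps}$. By \eqref{eq:proj} and (b), $\pi(\sigma)$ has support in $\Ps$, so $\sigma\in C(\widehat{\Ps})$. By (a), the union of the matchings in $C(\widehat{\Ps})$ is $\widehat{\Ps}$. Hence $C(\widehat{\Ps})$ is a vNM stable set of the two-sided market $\widehat P$. \citet[Theorem~3.1 and Section~6 of the arXiv version]{fz} show that a two-sided market has a unique such set, and that the union of its matchings can be computed in linear time. Applied to $\widehat P$, their algorithm returns $\widehat{\Ps}$.
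\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rings}]
An odd cycle of length at least three in a stable partition, read backward, is an odd ring. So $C(\Ps)\ne\emptyset$ by (F3), and $\Ps$ is tight. Let $x$ be as in the definition of tightness. Fix $\mu\in C(\Ps)$ and $uv\in\Ps\setminus\mu$. By (T2) we may assume that $\mu(u)>_uv$. We construct a core matching that contains $uv$.

Form a digraph on the active agents. For each $ab\in\Ps$ with $\mu(a)>_ab$, it has an arc $a\to\mu(b)$ of weight $x_{ab}>0$. The weight leaving $a$ is $x(<_a\mu(a))$. By (T2), the weight entering $a$ is $x(>_{\mu(a)}a)$. These are equal by (T3). So the weights form a positive circulation, and every arc lies on a directed cycle. The set $D$ of agents reachable from $u$ is therefore strongly connected.

We claim that $D\cap\mu(D)=\emptyset$. Otherwise some directed path leads from an agent to its $\mu$-partner. Let $a_0\to\dots\to a_k=\mu(a_0)$ be a shortest such path. We have $k\ge2$, since an arc $a_0\to\mu(a_0)$ would require a pair $a_0a_0$. By minimality, the $2k-1$ agents
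\[
a_0,\ \mu(a_1),\ a_1,\ \dots,\ \mu(a_{k-1}),\ a_{k-1}
\]
are distinct. For $1\le i<k$, agent $a_i$ prefers $\mu(a_i)$ to $\mu(a_{i+1})$, and by (T2), agent $\mu(a_i)$ prefers $a_{i-1}$ to $a_i$. Also, $a_0=\mu(a_k)$ prefers $a_{k-1}$ to $a_k=\mu(a_0)$, and it prefers $\mu(a_0)$ to $\mu(a_1)$. The displayed agents form an odd ring, which proves the claim.

By Proposition~\ref{prop:star}(a), some core matching of $\widehat{\Ps}$ contains $u^+v^-$. The matching formed by all pairs $a^+\mu(a)^-$ is also in that core. Apply (F2) to these two matchings, giving each $a^+$ its worse partner, and call the result $\sigma$. Then $u^+v^-\in\sigma$. By (T1) for $\widehat{\Ps}$, each $a^+$ with $a\in D$ has a partner $b^-$ in $\sigma$. Either $b=\mu(a)$ or $a\to\mu(b)$ is an arc, so $b\in\mu(D)$. Thus $\sigma$ induces a bijection from $D$ to $\mu(D)$.

Let $\nu$ match $D$ with $\mu(D)$ by this bijection and agree with $\mu$ elsewhere. It is a matching by the claim, and it contains $uv$. By (T2), the agents of $\mu(D)$ weakly prefer $\nu$ to $\mu$. Suppose that $ab\in\Ps$ blocks $\nu$. As it does not block $\mu$, we may assume that $\mu(a)\ge_ab>_a\nu(a)$. Then $a\in D$, and hence $b\in\mu(D)$. So $a^+b^-$ blocks $\sigma$, a contradiction. Therefore $\nu\in C(\Ps)$.
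\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By Proposition~\ref{prop:star}(b),
\begin{equation}\label{eq:incl}
\FC(Q)\subseteq\FC(\Ps),\qquad\text{and so}\qquad C(Q)\subseteq C(\Ps).
\end{equation}
Let $\Pi$ be a stable partition of $Q$. The pairs $a^+\Pi(a)^-$ with $\Pi(a)\neq a$ form a core matching of $\widehat Q$. Indeed, a blocking pair $a^+b^-$ would satisfy $b>_a\Pi(a)\ge_a\Pi^{-1}(a)$ and $a>_b\Pi^{-1}(b)$. The projection of this matching lies in $\FC(Q)$, so by \eqref{eq:incl}, $\Pi$ uses only pairs of $\Ps$. Hence $\Pi$ is also a stable partition of $\Ps$. Since $C(\Ps)\ne\emptyset$, applying (F3) first to $\Ps$ and then to $Q$ gives $C(Q)\ne\emptyset$.

Now assume that $Q$ is tight, and write $K=K(Q)$. Since $K\subseteq\Ps\subseteq Q$, it suffices to prove that $K=Q$. Suppose not, and take a boundary cycle $a_1,\dots,a_k$ of $Q$, with $b_i=\tau(a_i)$. Throughout, $\tau$ and the term ``stable partner'' refer to $Q$. The subprofile $\Ps$ is also tight. By (T1) and \eqref{eq:incl}, it has the same active agents as $Q$.

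\medskip\noindent\textbf{Step 1: all pairs $a_ib_{i+1}$ belong to $\Ps$.}
Let $\sigma$ consist of the pairs $a^+\tau(a)^-$ for active $a$. A pair $a^+b^-\in\widehat Q$ that blocked $\sigma$ would have $b>_a\tau(a)$, and $b$ would rank $a$ above all its stable partners. This contradicts Lemma~\ref{lem:boundary}(c). So $\sigma\in C(\widehat Q)$. Lemma~\ref{lem:rot}, applied to the agents $a_i^+$ and $b_i^-$, gives a core matching of $\widehat Q$ that contains all pairs $a_i^+b_{i+1}^-$. Its projection lies in $\FC(Q)$, and \eqref{eq:incl} gives the claim.

\medskip\noindent\textbf{Step 2: if $\nu\in C(\Ps)$ matches some $a_i$ below $b_i$, then it matches every $a_j$ below $b_j$ and every $b_j$ above $a_j$.}
If $b_i>_{a_i}\nu(a_i)$, then $b_{i+1}\ge_{a_i}\nu(a_i)$. By Step~1, the pair $a_ib_{i+1}$ does not block $\nu$. Hence
\[
\nu(b_{i+1})\ge_{b_{i+1}}a_i>_{b_{i+1}}a_{i+1}.
\]
By (T2) for $\Ps$, agent $a_{i+1}$ is matched below $b_{i+1}$. Continue around the cycle.

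\medskip\noindent\textbf{Step 3: the $2k$ agents $a_i,b_i$ are distinct, and some $\lambda\in C(\Ps)$ contains all pairs $a_ib_i$.}
By Step~1 and regularity, some $\nu\in C(\Ps)$ contains $a_1b_2$. By Step~2, $\nu$ matches every $a_j$ below its worst stable partner and every $b_j$ above its best stable partner. So no $a_i$ equals any $b_j$.

Take $\mu\in C(Q)$. It matches each $a_i$ weakly above $b_i$, so each $a_i$ prefers $\mu$ to $\nu$. Join $\mu$ to $\nu$ by Lemma~\ref{lem:path} in $\Ps$. Consider the first step at which some $a_i$ falls below $b_i$, and let $\lambda$ be the matching just before it. By Step~2, all the $a_i$ fall below their $b_i$ at this step. Each moves by just one position in its $\Ps$-list, and this list contains $b_i$. Hence $\lambda(a_i)=b_i$ for all $i$.

\medskip\noindent\textbf{Step 4: some $\lambda'\in C(Q)$ contains all pairs $a_ib_i$.}
Let $B$ be the set of active agents $a$ with $\tau(a)>_a\lambda(a)$. Apply (T2) for $\Ps$ to the pair $a\tau(a)$. It shows that $a\in B$ if and only if $\lambda$ matches $\tau(a)$ above $a$. By Lemma~\ref{lem:boundary}(b), $\tau(B)$ is therefore the set of agents that $\lambda$ matches above their best stable partner. By Lemma~\ref{lem:boundary}(a), the active agents are partitioned into $B$, $\tau(B)$, and the agents covered by $\lambda\cap K$. Thus
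\[
\lambda'=(\lambda\cap K)\cup\{a\tau(a):a\in B\}
\]
is a matching that gives every active agent a stable partner. It contains all pairs $a_ib_i$.

By Lemma~\ref{lem:boundary}(c), no pair of $Q\setminus K$ blocks $\lambda'$. Suppose that a pair of $K$ blocks it. Neither member lies in $\tau(B)$, since those agents have their best stable partners. All other agents weakly prefer $\lambda'$ to $\lambda$, so the pair also blocks $\lambda$. This is impossible because $K\subseteq\Ps$. Hence $\lambda'\in C(Q)$.

\medskip
By Steps~3 and~4, Lemma~\ref{lem:rot} applies to $\lambda'$ in $Q$. It yields a core matching of $Q$ in which $a_1$ is matched below $\tau(a_1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:domain}]
Subprofiles of a market without odd rings have no odd rings. So (a) implies (b), by Proposition~\ref{prop:rings} and Theorem~\ref{thm:main}. Clearly (b) implies (c).

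Suppose that $P$ has an odd ring $c_1,\dots,c_m$, and let $Q$ consist of its $m$ pairs of consecutive agents. Let $V$ be a vNM stable set of $Q$. It is nonempty, and by Lemma~\ref{lem:decomp} its members all match the same agents. Two such matchings differ on a union of even cycles, and $Q$ contains no even cycle. So $V$ consists of a single matching $\mu$.

Some $c_i$ is unmatched under $\mu$. Obtain $\nu\neq\mu$ by adding $c_ic_{i+1}$ and deleting $c_{i+1}c_{i+2}$ if it is present. The only pair of $\mu$ that could block $\nu$ is $c_{i+1}c_{i+2}$. But $\nu$ gives $c_{i+1}$ its first choice in $Q$. So $\mu$ does not dominate $\nu$, which contradicts external stability. Hence (c) implies (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The empty set is never externally stable. So assume that $C(\Ps)\ne\emptyset$, and write $Q=\Ps$. Then $Q$ is tight and $K(Q)\ne Q$. Take a boundary cycle, and put $u=a_1$ and $v=b_1$. Then $v$ is the worst stable partner of $u$, and the $Q$-list of $v$ contains an agent above $u$.

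Let $P'=Q\cup\{up,pq,qv\}$. The new agents have the lists $p:u,q$ and $q:p,v$. Agent $u$ ranks $p$ last, and agent $v$ ranks $q$ immediately above $u$. Put $Q'=Q\cup\{pq\}$.

Take $y\in\FC(Q)$ with support $Q$. Lemma~\ref{lem:decomp}, applied to $y$ and itself, gives $d_u(y)=1$. Extend $y$ by $y_{pq}=1$. Then $s_{up}(y)=0$ and $s_{qv}(y)=y(>_vq)>0$. So $y\in\FC(P')$, and $y$ has support $Q'$.

Let $x$ be a fractional matching of $P'$ blocked by no pair of $Q'$. Lemma~\ref{lem:decomp}, applied to $x$ and $y$, gives $x_{qv}=0$ and $d_q(x)=1$. So $x_{pq}=1$ and $x_{up}=0$. By Corollary~\ref{cor:recognize}, $(P')^\star=Q'$.

Choose $\mu\in C(Q)$ containing $uv$, and let $\nu=(\mu\setminus\{uv\})\cup\{up,qv\}$. Then $\nu\notin C(Q')$. The matchings in $C(Q')$ use only $pq$ and pairs of $K(Q)$. The pair $pq$ does not block $\nu$, since $p$ has its first choice.

Among the original agents, only $u$ is worse off under $\nu$ than under $\mu$. So a pair of $K(Q)$ that blocks $\nu$ must have the form $uc$ with $v\ge_uc$. This forces $c=v$, but $v$ prefers $q$ to $u$. Hence no member of $C(Q')$ dominates $\nu$.
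\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Replace each arc that belongs to $r$ conflicts by a directed path with $2r+1$ interior vertices. Assign the $r$ interior vertices in even positions to these conflicts, one to each, and call them \emph{conflict vertices}. All other vertices are \emph{ordinary}. The resulting digraph $\Delta$ has no loops, no parallel arcs, and no arc between two conflict vertices.

The vertices of $\Delta$ are agents, and each vertex $a$ has a \emph{mate} $\bar a$. The two vertices assigned to a conflict are mates of each other. The mate of an ordinary vertex is a new agent. Let $\mu_0$ be the perfect matching of mates.

For each arc $(a,c)$ of $\Delta$, add the acceptable pair $a\bar c$. Agent $a$ ranks it below its mate, and agent $\bar c$ ranks it above its mate. Where $a$ has two outgoing arcs, it prefers the pair coming from the upper arc. The remaining comparisons are arbitrary.

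These pairs are well defined and distinct. Indeed, $a=\bar c$, or a coincidence between the pairs of two different arcs, would require an arc between two conflict vertices. They are not in $\mu_0$, since $\Delta$ has no loops. Every list has length at most three. Each added pair is ranked below $\mu_0$ by one of its members, so $\mu_0$ is in the core.

We now describe the matchings that $\mu_0$ does not dominate. Given a packing $Z$, let $S$ be the set of vertices on the corresponding cycles of $\Delta$. Since $Z$ contains no conflict, $S$ contains no two mates. The pairs of the arcs on these cycles therefore match $S$ with the set of its mates. Complete them by pairs of $\mu_0$ to a perfect matching $\mu_Z$. Every pair in $\mu_0\setminus\mu_Z$ has a member who prefers $\mu_Z$, so $\mu_0$ does not dominate $\mu_Z$. Distinct packings give distinct matchings, and $\mu_\emptyset=\mu_0$.

Conversely, suppose that $\mu_0$ does not dominate $\mu$. By Lemma~\ref{lem:decomp}, $\mu$ is perfect, and in each pair of $\mu_0\setminus\mu$ one member is better off under $\mu$ and the other is worse off. Call an arc of $\Delta$ \emph{used} if its pair lies in $\mu$. At most one used arc leaves each vertex, and at most one enters it. If $(a,c)$ is used, then $\bar c$ is better off. So $c$ is worse off, and a used arc leaves $c$. The used arcs thus form vertex-disjoint cycles. All vertices on these cycles are worse off, so no two of them are mates. Hence $\mu=\mu_Z$ for a packing $Z$.

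Next we compare two such matchings. No pair of $\mu_0$ blocks $\mu_{Z'}$. The pair of an arc $(a,c)$ can block $\mu_{Z'}$ only if $a$ has a still worse partner. This means that $(a,c)$ begins the upper arc at $a$ and that $Z'$ uses the lower arc. In that case $c$ is an ordinary interior vertex not visited by $Z'$. So $\bar c$ is matched to $c$, and the pair does block. Therefore $\mu_Z$ dominates $\mu_{Z'}$ if and only if $Z$ beats $Z'$.

Every vNM stable set contains $\mu_0$, and so it consists of matchings of the form $\mu_Z$. All other matchings are dominated by $\mu_0$, and the empty packing neither beats nor is beaten. The vNM stable sets are therefore exactly the sets $\{\mu_0\}\cup\{\mu_Z:Z\in\mathcal S\}$, where $\mathcal S$ is a kernel of the network.
\end{proof}

\section{Appendix: Comparison with the Irving--Leather and EADA reduction}\label{app:example}

\citet{lmno} delete two sets of pairs from a two-sided market. The set $\mathcal E^{IL}$ consists of the pairs left in only one of the two lists when lists are truncated to intervals between core matchings during the Irving--Leather procedure. The set $\mathcal E^{EADA}$ consists of the interrupter pairs removed by the efficiency-adjusted deferred acceptance (EADA) mechanism, run once from each side. A proposer is an interrupter for an agent who holds it while rejecting someone else and later rejects it. Each round of the mechanism removes the interrupter pairs that are rejected last. Consider the market
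\[
\begin{array}{ll@{\qquad\qquad}ll}
f_1:&w_1,w_2 & w_1:&f_2,f_5,f_1\\
f_2:&w_2,w_1 & w_2:&f_1,f_3,f_2\\
f_3:&w_3,w_2,w_4 & w_3:&f_4,f_5,f_3\\
f_4:&w_4,w_3 & w_4:&f_3,f_4\\
f_5:&w_1,w_3
\end{array}
\]
When the firms propose, the rejected pairs are, in order,
\[
f_1w_1,\quad f_2w_2,\quad f_5w_1,\quad f_3w_3,\quad f_3w_2,\quad f_4w_4,\quad f_5w_3 .
\]
The outcome is $\mu=\{f_1w_2,f_2w_1,f_3w_4,f_4w_3\}$. It gives every worker its first choice, so the core is $\{\mu\}$. Truncation leaves only the pairs of $\mu$ in every list, and hence $\mathcal E^{IL}=\emptyset$.

The firm-proposing mechanism removes $f_5w_3$ and then $f_5w_1$, after which there are no rejections. The worker-proposing mechanism has no rejections. Their reduced profile is thus $Q=P\setminus\{f_5w_1,f_5w_3\}$.

Let $\nu=\{f_1w_1,f_2w_2,f_3w_4,f_4w_3\}$. Its only blocking pairs in $P$ are $f_5w_1$ and $f_3w_2$. The second lies in $Q$, so $\nu\notin C(Q)$. By Lemma~\ref{lem:decomp}, every matching in $C(Q)$ matches $f_1$ and $f_2$, who must then occupy $w_1$ and $w_2$. So no matching in $C(Q)$ contains either blocking pair, and $C(Q)$ is not externally stable.

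By contrast, Lemma~\ref{lem:decomp} and Corollary~\ref{cor:recognize} give $\Ps=Q\setminus\{f_3w_2\}$. The core of $\Ps$ consists of four matchings, one of which is $\nu$.

\end{document}
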